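# A Direct Proof of the Alternating Simulation Relation for Event-triggered SIRS Epidemic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ding, Hashimoto and Takai that their symbolic model and the event-triggered SIRS model are linked by an approximate alternating simulation relation. Mixed-monotone systems theory is replaced by one observation: the distances from a trajectory to the sides of the enclosing box never decrease. A single intermediate value argument then covers rising and falling events, at initial and non-initial times. The theorem is proved with no added assumption. Its definition of simulation, however, accepts inputs that produce no transition at all. We show that the intended input produces a matching transition if the grid covers the triggering lines and rising transitions pass the test already imposed on falling ones. An example shows that without this test, inputs with no transition can be unavoidable.

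*Keywords:* Epidemic control, SIRS model, Event-triggered control, Symbolic model

## 1. Introduction

Compartmental differential equations have been used to describe epidemics since [1], and they now also serve to design public measures. Such measures are usually revised when the infection level has changed appreciably, which makes event-triggered control a natural framework. For the susceptible-infected-removed-susceptible (SIRS) model, [2] synthesized event-triggered controllers by solving safety and reachability games on a finite *symbolic model* (see, e.g., [3]). The main theorem of that work, [2, Theorem 1], links the symbolic model to the original system by an approximate alternating simulation relation (ASR).

The proof in [2] first verifies that the SIRS model is mixed monotone by computing the Jacobians of a decomposition function. It then imports a reachability theorem, for which it cites [4]; a continuous-time version is [5, Proposition 1]. Finally, it divides the transitions into four cases and details one. Several other works are close to the present argument. [6] introduced componentwise bounds for solutions through differential inequalities. [7] built enclosures from inclusion functions, which bound a vector field over a whole box, and related these to decomposition functions. [8] introduced feedback refinement relations, which require the matching input to have a successor and every state related to that successor to be a symbolic successor. We borrow the viewpoints of [7] and [8], but use no result from these works.

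In this paper, we prove [2, Theorem 1] using only continuous dependence on initial data and the intermediate value theorem. The contribution is twofold.

First, the proof is simpler. The function that defines the enclosure in [2] bounds the *velocity* of every state in the box, so the gaps between a trajectory and the box are nondecreasing (Lemma 1). This replaces the Jacobian computation and the imported theorem, and it lets us treat the four cases at once.

Second, we identify what the theorem guarantees. The ASR of [2] does not require the matching input to have a successor, so it can be satisfied vacuously. We prove that the input chosen in [2] does give a matching transition under two conditions: one test on rising transitions, and a grid that covers the triggering lines (Corollary 1). The proof in [2] needs some condition of this kind, because its input can fail without the test. In fact, every input that has a successor can fail (Proposition 1).

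Section 2 describes the system and proves the lemma. Section 3 recalls the symbolic model and proves the theorem. Section 4 gives the example, and Section 5 concludes.

*(Notation):* Points of the plane are written $x=(S,I)$, and $\preceq$ is the componentwise order. A sign $\sigma\in\{+,-\}$ is identified with $\pm1$. Thus $I^{\sigma}$ and $I^{-\sigma}$ denote $I^+$ and $I^-$ in the order given by $\sigma$.

## 2. Problem Formulation

### 2.1. System description

Let $\gamma,\xi>0$, and let $U$ be a finite set of positive infection rates. For a constant input $u\in U$, the susceptible and infected fractions obey

$$
\dot S=f_1(x):=\xi(1-S-I)-uSI,\qquad \dot I=(uS-\gamma)I. \tag{1}
$$

The triangle $X=\{(S,I): S,I\ge0,\ S+I\le1\}$ is forward invariant. A set $X_0\subset X$ of initial states is given.

The *enclosure* of [2] is the box with lower corner $x^-=(S^-,I^-)$ and upper corner $x^+=(S^+,I^+)$, where

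$$
\dot S^{\pm}=f_1(x^{\mp}),\qquad
\dot I^{\pm}=\max\{uS^{\pm}-\gamma,0\}\,I^{\pm}+\min\{uS^{\pm}-\gamma,0\}\,I^{\mp}. \tag{2}
$$

This is the system (6), (9), (10) of [2]. Its right-hand side is locally Lipschitz on $\mathbb R^4$, and it reduces to (1) when $x^-=x^+$.

**Lemma 1.** Let $(x^-,x^+)$ solve (2) on $[0,T]$ with $S^->0$. Let $x(\cdot)$ solve (1) with $x(0)\in X$ and $x^-(0)\preceq x(0)\preceq x^+(0)$. Then the four gaps

$$S-S^-,\qquad S^+-S,\qquad I-I^-,\qquad I^+-I$$

are nondecreasing, and hence nonnegative, on $[0,T]$. □

**Proof.** At any time when the gaps are nonnegative, we have $S^-I^-\le S^-I\le SI\le S^+I^+$, and therefore

$$
\dot S^-\le\dot S\le\dot S^+,\qquad
\dot I^-\le(uS^--\gamma)I\le\dot I\le(uS^+-\gamma)I\le\dot I^+ .
$$

So no gap decreases while all four are nonnegative. If all four start positive, none can be the first to vanish, and the claim follows. In general, enlarge the initial box by $\delta>0$ on each side. For small $\delta$, the new enclosure exists on $[0,T]$ and has $S^->0$. It converges uniformly to the original one as $\delta\to0$, and monotonicity passes to the limit. □

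### 2.2. Event-triggered control

The input is held until $I$ has moved by a threshold $\varepsilon\in E=[0,1)$.

**Definition 1** ([2, Definition 5]). The *event-triggered transition system* $T_e$ has states $X$, initial states $X_0$, inputs $U\times E$, and the following partial transition function $g$. Let $x(\cdot)$ solve (1) from $x$ under $u$, and let

$$t'=\inf\{t>0:|I(t)-I(0)|\ge\varepsilon\}.$$

If $\varepsilon>0$, $t'<\infty$ and $I(t')>0$, then $g(x,u,\varepsilon)=x(t')$. Otherwise $g(x,u,\varepsilon)$ is undefined, and we call $(u,\varepsilon)$ *blocking* at $x$. □

## 3. Solution Approach

### 3.1. Symbolic model

Fix $\eta_S,\eta_I>0$ and a safety bound $\underline S\in(0,1)$. Let $\tilde X$ be the set of points of the grid $\eta_S\mathbb Z\times\eta_I\mathbb Z$ that lie in $X$. Let $\tilde X_0$ be the set of grid points within $\eta_S/2$ in $S$ and $\eta_I/2$ in $I$ of some point of $X_0$. Let $\tilde E\subset E$ be a finite set of multiples of $\eta_I$.

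**Definition 2** ([2, Definition 6]). The *symbolic model* $\tilde T$ has a transition function $\tilde g$ on $\tilde X$ and an initial transition function $\tilde g_0$ on $\tilde X_0$. Put $r=0$ for $\tilde g$ and $r=\eta_I/2$ for $\tilde g_0$. Given a state $\tilde x=(\tilde S,\tilde I)$ and $(\tilde u,\tilde\varepsilon)\in U\times\tilde E$, solve (2) under $\tilde u$ from

$$x^\pm(0)=(\tilde S\pm\eta_S/2,\ \tilde I\pm r).$$

For a direction $\sigma\in\{+,-\}$, let $J=\tilde I+\sigma\tilde\varepsilon$. Let $a$ and $b$ be the first positive times at which the leading side $I^{\sigma}$ and the trailing side $I^{-\sigma}$, respectively, equal $J$.

- The direction is *clear* if the trailing side stays short of the opposite level $\tilde I-\sigma\tilde\varepsilon$, that is,
$$\sigma\big(I^{-\sigma}(t)-\tilde I\big)>-\tilde\varepsilon\qquad\text{for all } t\in[0,b]. \tag{3}$$
- The direction is *enabled* if $\tilde I,\tilde\varepsilon,J>0$, both $a$ and $b$ are finite, $S^-\ge\underline S+\eta_S/2$ on $[0,b]$, and, in the case $\sigma=-$, the direction is clear.

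Each enabled direction contributes as successors all $(\tilde S',J)\in\tilde X$ such that

$$S^-(t)-\eta_S/2\le\tilde S'\le S^+(t)+\eta_S/2\qquad\text{for some } t\in[a,b]. \tag{4}$$

There are no other successors. □

**Remark 1.** The directions $+$ and $-$ are conditions (i) and (ii) of [2, Definition 6]. In [2], the symbols for the two corners exchange roles between equation (13) and equations (20)–(23). We read the intervals in (4) as in Figs. 2 and 3 of [2]. We read the two path constraints as the Appendix of [2] uses them, with the lower bound on $S^-$ and the upper bound on $I^+$. The labeling functions of [2] do not enter the definition of an ASR and are omitted. □

### 3.2. Approximate alternating simulation relation

**Definition 3** ([2, Definition 7]). A pair of relations $R_0\subseteq\tilde X_0\times X_0$ and $R\subseteq\tilde X\times X$ is an *$(\eta_S,\eta_I)$-ASR* from $\tilde T$ to $T_e$ if the following hold.

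- **(C1)** Each $\tilde x\in\tilde X_0$ is $R_0$-related to some $x\in X_0$.
- **(C2)** Pairs in $R_0$ satisfy $|\tilde S-S|\le\eta_S/2$ and $|\tilde I-I|\le\eta_I/2$. Pairs in $R$ satisfy $|\tilde S-S|\le\eta_S/2$ and $\tilde I=I$.
- **(C3)** If $(\tilde x,x)\in R$ and $\tilde g(\tilde x,\tilde u,\tilde\varepsilon)\ne\varnothing$, then some $(u,\varepsilon)\in U\times E$ has the following property: $x'=g(x,u,\varepsilon)$ implies $(\tilde x',x')\in R$ for some $\tilde x'\in\tilde g(\tilde x,\tilde u,\tilde\varepsilon)$. The same holds for $(\tilde x,x)\in R_0$, with $\tilde g_0$ in place of $\tilde g$. □

From now on, $R_0$ and $R$ consist of *all* pairs satisfying the respective conditions in (C2). The first sentence of the next result is [2, Theorem 1].

**Theorem 1.** For all $\eta_S,\eta_I>0$, the pair $(R_0,R)$ is an $(\eta_S,\eta_I)$-ASR from $\tilde T$ to $T_e$.

Moreover, let $(\tilde x,x)\in R$ (resp. $R_0$), and let $\sigma$ be enabled for $(\tilde x,\tilde u,\tilde\varepsilon)$ in $\tilde g$ (resp. $\tilde g_0$). Let $x(\cdot)$ solve (1) from $x$ under $\tilde u$, and put $\varepsilon=|J-I(0)|$.

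1. The trajectory reaches the line $I=J$. If $x'$ is its first point on that line, then every $\tilde x'$ with $(\tilde x',x')\in R$ is a successor contributed by $\sigma$.
2. If $\sigma$ is clear, and in particular if $\sigma=-$, then $g(x,\tilde u,\varepsilon)=x'$. □

**Proof.** The state $x$ lies in the initial box, so Lemma 1 applies on $[0,b]$. It gives

$$\sigma I^{-\sigma}\le\sigma I\le\sigma I^{\sigma}.$$

Since $r<\eta_I\le\tilde\varepsilon$, all three functions start below $\sigma J$. The smallest reaches $\sigma J$ at time $b$. By the intermediate value theorem, $I$ first equals $J$ at a time $\tau\le b$, and $a\le\tau$. Lemma 1 also gives $S^-(\tau)\le S(\tau)\le S^+(\tau)$. Hence every $\tilde x'$ related to $x'=x(\tau)$ satisfies (4) with $t=\tau$. This proves part 1.

Next, $\varepsilon=\sigma(J-I(0))\ge\tilde\varepsilon-r>0$. Also $\varepsilon<1$, because $J$ and $I(0)$ lie in $(0,1]$. Suppose that $\sigma$ is clear. The gap $\sigma(I-I^{-\sigma})$ is nondecreasing, so for $0\le t<\tau$,

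$$
\varepsilon>\sigma\big(I(t)-I(0)\big)\ge\sigma\big(I^{-\sigma}(t)-I^{-\sigma}(0)\big)
=\sigma\big(I^{-\sigma}(t)-\tilde I\big)+r>-\tilde\varepsilon+r\ge-\varepsilon .
$$

Thus the event occurs exactly at $\tau$, which proves part 2.

Conditions (C1) and (C2) hold by the definitions of $\tilde X_0$, $R_0$ and $R$. For (C3), suppose that some enabled direction is clear and that its point $x'$ is $R$-related to some element of $\tilde X$. Then $(\tilde u,\varepsilon)$ works by parts 1 and 2. In any other case, take the blocking input $(\tilde u,0)$, for which the implication in (C3) holds vacuously. □

**Remark 2.** The last step is purely formal. Since Definition 3 accepts blocking inputs, the threshold $0$ satisfies (C3) in every case, so the substance of the theorem lies in parts 1 and 2. Section 4 shows that no proof of the first sentence, in its stated generality, can avoid blocking inputs altogether. □

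**Remark 3.** The threshold $\varepsilon=\tilde\varepsilon+\sigma(\tilde I-I(0))$ is the one chosen in [2], and it equals $\tilde\varepsilon$ at non-initial times. At the initial time, the opposite triggering level $I(0)-\sigma\varepsilon$ can lie up to $\eta_I$ inside the level tested in (3). Containment in the box does not by itself exclude an event there. The monotonicity of the gaps does. □

For controller synthesis one wants a transition that actually occurs, as in [8, Definition V.2]. Theorem 1 provides one under two conditions.

**Corollary 1.** Assume the following.

- **(A1)** Every enabled rising direction is clear, or those that are not clear are deleted from $\tilde T$.
- **(A2)** Every point of $X$ with $I\in\eta_I\mathbb Z$ is $R$-related to some element of $\tilde X$.

Then (C3) always holds with the non-blocking input $(\tilde u,|J-I(0)|)$, where $J$ is the level of any remaining enabled direction. □

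**Proof.** By (A1), part 2 of Theorem 1 applies. By (A2), the point $x'$ has a related state $\tilde x'$, and by part 1 this state is a successor. □

Condition (A2) is used implicitly in [2] when $x'$ is rounded to the grid. It holds if $1/\eta_S$ and $\eta_I/\eta_S$ are integers, since each segment $X\cap\{I=j\eta_I\}$ then has grid points as endpoints. This includes the grid $\eta_S=\eta_I=0.01$ of [2]. Condition (A1) needs no further integration, because (3) is read off the enclosure already computed.

## 4. Example

### 4.1. Parameter setting

We take the values used for Tokyo in [2]:

$$\gamma=0.15,\qquad \xi=0.02,\qquad U=\{0.26,\,0.22,\,0.17\},\qquad \underline S=0.45.$$

Only the grid and the thresholds are changed.

### 4.2. Results and discussion

**Proposition 1.** For these parameters, there exist a grid satisfying (A2) and a pair $(\tilde x,x)\in R$ with the following property. For $(\tilde u,\tilde\varepsilon)=(0.26,\eta_I)$, the set $\tilde g(\tilde x,\tilde u,\tilde\varepsilon)$ is nonempty, and every $(u,\varepsilon)\in U\times E$ satisfying the implication in (C3) is blocking at $x$. □

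The proof is in the Appendix. Because immunity wanes, $I$ can fall and then rise under a constant input. A trajectory may therefore touch the lower threshold while the symbolic model records only the later rise. The proof in [2] takes for granted that the direction in which the event occurs is enabled, and here it is not.

Hence (A1) cannot be dropped from Corollary 1. The example uses a sufficiently fine grid. We have not determined whether (A1) holds without deletions on the grid used in the simulations of [2].

## 5. Conclusion

We proved the main theorem of [2] from the monotonicity of four gaps and one crossing argument. With a grid that covers the triggering lines and a test on rising transitions, the same argument shows that the intended input always produces a matching transition. Without the test, the theorem remains true as stated, but there are cases in which it holds only through blocking inputs.

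## Appendix A. Proof of Proposition 1

Let $\tilde u=0.26$, $m=0.02$ and $p=(\gamma/\tilde u,m)=(15/26,m)$. At $p$, under $\tilde u$,

$$\dot I=0,\qquad \dot S=\xi(11/26-m)-\gamma m>0,\qquad \ddot I=\tilde u m\dot S>0 .$$

So $I$ has a nondegenerate minimum at $p$ along the trajectory through $p$.

*The concrete system.* Put $\tilde\varepsilon=\eta_I=m/k$ for a large integer $k$. Let $x$ be the point of this trajectory at height $m+\eta_I$ just before $p$, so that $x\to p$ as $k\to\infty$. Starting from $x$ under $\tilde u$, the value of $I$ decreases to $m$ and then increases to $m+3\eta_I$ at some time $T$. For large $k$, we have $S>0.5$ throughout.

Under the other two inputs, $\dot I\le-c$ on a fixed neighborhood of $p$, for some $c>0$, and the vector field is bounded there. For large $k$, these inputs therefore also bring $I$ monotonically from $m+\eta_I$ down to $m$. Fix such a $k$. Then

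$$g(x,u,\eta_I)\ \text{ lies on the line } I=m\ \text{ for every } u\in U. \tag{5}$$

*The symbolic model.* Put $\eta_S=\eta_I/N$ for a large integer $N$, so that (A2) holds. Let $\tilde x=(\tilde S,m+\eta_I)$ be the grid point with

$$\tilde S-\eta_S/2\le S(0)<\tilde S+\eta_S/2.$$

As $N\to\infty$, both corners of the enclosure converge to $x(\cdot)$ uniformly on $[0,T]$. For large $N$, therefore, $S^-\ge\underline S+\eta_S/2$ on $[0,T]$, and both $I^-$ and $I^+$ reach $m+2\eta_I$ before time $T$. The rising direction is thus enabled. By part 1 of Theorem 1 and (A2), it contributes a successor.

The gap $I^+-I$ starts at $0$ with derivative $\tilde u\,(S^+(0)-S(0))\,I(0)>0$, and it is nondecreasing by Lemma 1. Hence $I^+>I\ge m$ on $(0,T]$. So $I^+$ reaches $m+2\eta_I$ before it can reach $m$, and the falling direction is not enabled.

All symbolic successors therefore lie on the line $I=m+2\eta_I$. A transition of $T_e$ from $x$ to that line would require $\varepsilon=\eta_I$, which (5) rules out. □
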